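# Characterizing Co-Training by Common Overfitting: Approximate Learners and Bounded Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In co-training, several learners label data for each other. We ask how small an error this can reach when nothing is assumed about views. We consider a finite unlabeled pool, a fixed number of black-box learners that minimize training error up to a tolerance $\tau$, and algorithms that give no large weight to hand-picked instances. Roughly, a noisy labeling is *commonly overfitted* if every learner has a mixture of hypotheses that fits a random sample of it while reproducing its mean on the pool. For arbitrary hypothesis spaces, one polynomial-time algorithm nearly reaches the largest Bayes error of such a labeling, or a given bound on the learners' approximation error if that is larger. Conversely, on a large pool, no algorithm with subexponentially many calls does noticeably better, in the worst case over one hypothesis added to each space. The two bounds match up to a factor $1/\tau$ in labels and $O(\tau^{1/3})$ in the accuracy parameters. If one-way permutations exist, efficient algorithms cannot avoid a factor polynomial in $1/\tau$.

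## 1 Introduction

Labels are often expensive while unlabeled instances are plentiful. *Co-training* [4] exploits this by letting two learners supply training data to each other. It was designed for data with two views, but later variants use a single view and two different learning algorithms [10].

Most of the theory concerns two views, under conditional independence [4], expansion [2] or a graph model of label propagation [17]. Wang and Zhou [16, 18] proposed that the essential ingredient is a large *difference* between the learners, and that progress ends when the difference is used up. Several other results bear on this idea. Agreement on unlabeled data reduces the number of labels needed if the agreeing hypotheses can be searched directly [1]. For a convex student class, difference from the teacher lower-bounds the gain of one teaching step [6]. The largest set shattered by two classes governs a related distribution-free problem [12]. For a single empirical risk minimizer, recent work constructs particular classes on which black-box access is costly [7, 19].

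These results leave open the question behind [16]. Given arbitrary hypothesis spaces and a data distribution, how small an error can the learners reach by teaching each other, and which kind of difference decides it?

In this paper we answer this question for approximate learners and training sets with bounded weights. We define $B(m,\eta)$, the largest Bayes error of a noisy labeling that all the learners can overfit on $m$ examples to accuracy $\eta$. Suppose every learner can represent the target. With $l$ labels and tolerance $\tau$, we prove

$$B(l,\tau/8)-\tau\ \le\ \text{optimal error}\ \le\ B\big(\lceil\tau l\rceil,O(\tau^{1/3})\big)+O(\tau^{1/3}).$$

Here the error is the worst case over one hypothesis added to each space. The pool must have $n\ge64l/\tau$ instances, and the budget of calls and random draws must lie between order $nl$ and $e^{c\tau^2l}$. The hypothesis spaces are arbitrary. The upper bound comes from one algorithm that does not know them, while the lower bound holds even for algorithms that do. Our theorems also cover label noise, learners that cannot represent the target, and initial classifiers with known error bounds.

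We build on several known ideas. Failure to fit random labels has been used for prediction [5, 14, 15] and for certifying generalization [9]. Updating a simulated world until tests cannot tell it from the real one is the method of outcome indistinguishability [8]. Hiding a random hypothesis from an oracle is the method of [7, 19]. Without learners, $B$ reduces to the value of the aggregation game in [3]. Our contribution is to show that, for *every* tuple of hypothesis spaces, a failure to hide can be converted into progress, using a number of labels linear in $m$.

Section 2 gives the model, Section 3 proves the two bounds, Section 4 studies four cases, and Section 5 concludes.

## 2 Preliminaries

Let $\mathcal X$ be a pool of $n$ instances with the uniform distribution $\mathcal D$, and let $\mathcal Y=\{-1,+1\}$. Errors are measured on the pool. Write $\langle g,g'\rangle=E_{\mathcal D}[gg']$ and $\|g\|=E_{\mathcal D}|g|$. The difference between two classifiers is $d(h,h')=\|h-h'\|/2$.

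A *noisy labeling* is a function $f:\mathcal X\to[-1,1]$. It defines the distribution $P_f$ with $x\sim\mathcal D$ and $E[y\mid x]=f(x)$. Its Bayes error, attained by $\operatorname{sgn}f$, is

$$\beta(f)=(1-\|f\|)/2 .$$

**Settings and tasks.** A *setting* consists of nonempty spaces $\mathcal H_1,\dots,\mathcal H_k\subseteq\mathcal Y^{\mathcal X}$, a number $\nu\ge0$, and $r\ge0$ initial classifiers $h^0_j$ with error bounds $a_j$. Throughout, $k$ is fixed and constants may depend on it.

A *task* consists of a distribution $P$ on $\mathcal X\times\mathcal Y$ with marginal $\mathcal D$, together with classifiers $z_1^*,\dots,z_k^*$, such that

$$\operatorname{err}_P(z_i^*)\le\nu,\qquad \operatorname{err}_P(h_j^0)\le a_j\qquad\text{for all } i,j.$$

Learner $i$ has hypothesis space $\mathcal H_i\cup\{z_i^*\}$. This includes the usual case $z_i^*\in\mathcal H_i$. Allowing one added hypothesis prevents an algorithm from simply having the good members of the spaces built in.

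**Learners.** A training set is a vector $W\in\mathbb R^{\mathcal X}$, which gives instance $x$ the label $\operatorname{sgn}W(x)$ and the weight $|W(x)|$. Minimizing training error means maximizing $W\cdot h=\sum_xW(x)h(x)$. A learner has *tolerance* $\tau$ if it returns a member of its space that is within $\tau$ of the maximum. Learners are retrained from scratch, so the distribution of the output depends only on $W$.

**Algorithms.** An algorithm with $l$ labels and budget $T$ knows $\mathcal X$, $\nu$ and the pairs $(h_j^0,a_j)$. It receives independent examples $(x_1,y_1),\dots,(x_l,y_l)$ from $P$ and independent draws $x_{l+1},\dots,x_{l+T}$ from $\mathcal D$. It makes at most $T$ calls to the learners and outputs any classifier. It has *bounded weights* if every call has the form

$$W\cdot h=\langle w,h\rangle+\frac1l\sum_{j\le l}c_jh(x_j)+\frac1{\max\{l,|I|\}}\sum_{j\in I}c_jh(x_j),\tag{1}$$

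where $|w(x)|\le1$, $|c_j|\le1$, and $I$ is an interval of $\{l+1,\dots,l+T\}$.

The choice of $w$, $c$ and $I$ may depend on everything seen so far. Thus the algorithm may relabel, filter and reweight the pool, the labeled examples and a random batch. The process of [16] with randomly drawn instances, as analyzed in [18], has this form. What (1) excludes is heavy weight on a few instances picked from the whole pool.

**Overfitting.** A *profile* is a function $\phi:\mathcal X\times\mathcal Y\to[-1,1]$. It describes the mean prediction of a good hypothesis at $x$ when the label is $y$. Given $f$, put $\bar\phi(x)=E_{P_f}[\phi(x,y)\mid x]$. For a sample $S$ of size $m$, define

$$\Phi(g,S)=\|g-\bar\phi\|+\frac1m\sum_{(x,y)\in S}|g(x)-\phi(x,y)|,$$

$$\rho_{\mathcal H}(f,\phi,m)=E_{S\sim P_f^m}\ \min_{g\in\operatorname{conv}\mathcal H}\Phi(g,S).$$

**Definition 1.** *The space $\mathcal H$ overfits $f$ at $(m,\eta)$ if $\rho_{\mathcal H}(f,\phi,m)\le\eta$ for some profile with $E_{P_f}|\phi(x,y)-y|/2\le\nu$. Let $\mathcal F(m,\eta)$ be the set of $f$ that every $\mathcal H_i$ overfits at $(m,\eta)$ and that satisfy $\operatorname{err}_{P_f}(h_j^0)\le a_j$ for all $j$. Put*

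$$B(m,\eta)=\sup\{\beta(f):f\in\mathcal F(m,\eta)\},\qquad \sup\emptyset=0 .$$

When $\nu=0$ we may take $\phi(x,y)=y$, so $\bar\phi=f$. Overfitting then means that some mixture of hypotheses reproduces the sampled labels, noise included, while staying close to $f$ on the pool.

Deleting a random example leaves the mean of $\Phi(g,S)$ unchanged for each $g$. Hence $\rho$ is nondecreasing in $m$, and $B$ is nonincreasing in $m$.

## 3 Main Results

Our algorithm maintains a guess about the labels and about the predictions of the $z_i^*$. Let $\Omega=\mathcal Y^{k+1}$, with elements $\omega=(y,z_1,\dots,z_k)$. A *state* $p$ assigns to each $x$ a distribution $p(\cdot\mid x)$ on $\Omega$. Let $\mathcal K$ be the convex set of states satisfying $\Pr_p[z_i\ne y]\le\nu$ and $\Pr_p[h_j^0(x)\ne y]\le a_j$ for all $i,j$. A state determines

$$f(x)=E_p[y\mid x],\qquad \phi_i(x,y)=E_p[z_i\mid x,y],\qquad\bar\phi_i(x)=E_p[z_i\mid x],$$

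where $\phi_i(x,y)=y$ if $p(y\mid x)=0$. On functions of $(x,\omega)$ we use the Euclidean norm $|u|_2^2=E_x\sum_\omega u(x,\omega)^2$.

Given $m$, $\eta$ and $\delta$, set

$$M=\lceil200km/\eta\rceil,\qquad \kappa=2m/M,\qquad J=\lceil(100k/\eta)^2\rceil,$$

$$G=81k^22^{k+1},\qquad\gamma=\eta/(4G),\qquad R=\lceil96G/\eta^2\rceil\,\lceil\log_2(2/\delta)\rceil .$$

**Fitting Step:** *The input is a learner $i$ and a sequence of $M$ examples $(x_j,y_j)$. Start with $w=0$ and $c=0$, and repeat the following $J$ times.*

1. *Call the learner with $W\cdot h=-\frac Ml\langle w,h\rangle-\frac1l\sum_jc_jh(x_j)$, and let $h$ be its answer.*
2. *Add $(h(x)-\bar\phi_i(x))/(2\sqrt J)$ to each $w(x)$ and $(h(x_j)-\phi_i(x_j,y_j))/(2\sqrt J)$ to each $c_j$. Clip all entries to $[-1,1]$.*

*The output $(g,w,c)$ consists of the average answer and the averages of the weights used in the calls.*

**Probed Co-Training Process:** *Start from any $p\in\mathcal K$. In each of $R$ rounds, take a new batch of $M$ labeled examples and do the following.*

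1. *For each learner $i$, make $n$ runs of the Fitting Step. Each run uses its own copy of the batch, in which every example is replaced, independently with probability $\kappa$, by a probe. A probe is a newly drawn instance with a uniformly random label.*
2. *For each learner $i$, let $\hat w$ be the average of its $n$ outputs $w$. Sum $c_j/m$ over all its probes equal to $(x,y)$ to get $\hat c(x,y)$. Sum $|g(x_j)-\phi_i(x_j,y_j)|/m$ over the same probes to get $\hat q(x,y)$. Put*
$$\psi_i(x,\omega)=\hat w(x)(z_i-\bar\phi_i(x))+\hat c(x,y)(z_i-\phi_i(x,y))-\hat q(x,y).$$
3. *Let $s=\operatorname{sgn}f$. If the error of $s$ on the batch exceeds $\beta(f)$, put $\psi_0(x,\omega)=\mathbf 1[s(x)\ne y]$. Otherwise put $\psi_0=0$.*
4. *Record $s$ and all answers from the first run of each learner. With $\psi=\sum_{i=0}^k\psi_i$, replace $p$ by the projection of $p+\gamma\psi$ onto $\mathcal K$.*

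*Finally, output the recorded classifier with the fewest mistakes on the unused labeled examples.*

The intuition is that a learner cannot tell a probe from a true example. It therefore accepts correctly labeled probes about as readily as true examples. If it fits the true examples, the probes it refuses are mostly mislabeled, and the refusals carry information. If it refuses nothing, it is overfitting.

**Theorem 1.** *There is a constant $C$ such that the following holds. Let $0<\eta<1$, $0<\delta\le1/2$, and let $m\ge1/\eta$ be an integer. Suppose that*

$$l\ge Cm\eta^{-3}\ln(1/\delta),\qquad \tau\le m/l .$$

*Then the process has bounded weights and budget $O(nl)$, and runs in polynomial time. For every setting, every task and all learners of tolerance $\tau$, with probability at least $1-\delta$ its output $\hat h$ satisfies either $\operatorname{err}_P(\hat h)\le\nu+\eta$ or*

$$\operatorname{err}_P(\hat h)\le\min\{\beta(f),\operatorname{err}_P(\operatorname{sgn}f)\}+\eta\quad\text{for some }f\in\mathcal F(m,\eta).\tag{2}$$

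*In particular, $\operatorname{err}_P(\hat h)\le\max\{\nu,B(m,\eta)\}+\eta$.*

*Proof.* For large $C$ we have $RM\le l/2$. The probes of one run are at most $M\le l$ consecutive draws, so each call has the form (1). There are $RknJ$ calls and at most $RknM$ draws, and both numbers are $O(nl)$. Each projection is a convex quadratic program.

Let $p^*\in\mathcal K$ be the true state, namely the law of $(y,z_1^*(x),\dots,z_k^*(x))$ given $x$. Write $A(u)=E_{p^*}u-E_pu$. Fix a round and condition on the past, so that $p$ is fixed and the batch is fresh. Let $\rho_i=\rho_{\mathcal H_i}(f,\phi_i,m)$. Let $\pi_i$ be the probability that a given run of learner $i$ ever returns $z_i^*$. With $\xi=\kappa/2+4/\sqrt J$, we first prove

$$E\,A(\psi_i)\ \ge\ \rho_i/2-\xi-6\kappa-4\pi_i .\tag{3}$$

In Steps 1–3 we write $\phi$ and $z^*$ for $\phi_i$ and $z_i^*$.

*Step 1: one run.* For the input sequence $S$, define

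$$\Lambda(w,c;h)=\langle w,h-\bar\phi\rangle+\frac1M\sum_jc_j\big(h(x_j)-\phi(x_j,y_j)\big).$$

The maximum of $\Lambda(w,c;g)$ over weights in $[-1,1]$ is $\Phi(g,S)$. Each weight follows online gradient ascent [20] from $0$, with step $1/(2\sqrt J)$ and gradients in $[-2,2]$. Its regret is therefore at most $2\sqrt J$. The coefficients $1/n$ and $1/M$ sum to $2$ over all coordinates. So the iterates satisfy

$$\Phi(g,S)\le\frac1J\sum_{t=1}^J\Lambda(w^t,c^t;h^t)+\frac4{\sqrt J}.$$

The learner's guarantee gives $\Lambda(w^t,c^t;h^t)\le\Lambda(w^t,c^t;z^*)+\tau l/M$, and $\tau l/M\le\kappa/2$. By linearity, the output satisfies

$$\Lambda(w,c;z^*)\ge\Phi(g,S)-\xi.\tag{4}$$

*Step 2: from the sample to the pool.* The entries of $S$ are independent with law $Q=(1-\kappa)P+\kappa U$, where $U$ is uniform on $\mathcal X\times\mathcal Y$. Define

$$\bar c(x,y)=\frac1M\sum_jE\big[c_j\mid(x_j,y_j)=(x,y)\big],$$

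$$q(x,y)=\frac1M\sum_jE\big[\,|g(x)-\phi(x,y)|\ \big|\ (x_j,y_j)=(x,y)\big].$$

Given $S$, the run is independent of which entries are probes. These conditional means are therefore unchanged if we also condition on entry $j$ being a probe. An entry is a probe equal to $(x,y)$ with probability $\kappa/(2n)=m/(Mn)$. Hence $E\hat c=\bar c$ and $E\hat q=q$.

Put $u=\bar c\,(z^*-\phi)-q$, which takes values in $[-4,2]$. Taking expectations in (4) gives

$$\langle Ew,z^*-\bar\phi\rangle+E_Qu\ \ge\ E\|g-\bar\phi\|-\xi .$$

Since $E_Pu\ge E_Qu-6\kappa$, the mean of $E_{p^*}\psi_i$ is at least $E\|g-\bar\phi\|-\xi-6\kappa$. Under $p$, the first two terms of $\psi_i$ have mean zero, so $E_p\psi_i=-E_{P_f}\hat q$. Therefore

$$E\,A(\psi_i)\ \ge\ E\|g-\bar\phi\|+E_{P_f}q-\xi-6\kappa.\tag{5}$$

*Step 3: a sample of $P_f$ inside $S$.* We have $Q\ge\kappa/(2n)\ge(\kappa/2)P_f$ pointwise. For the analysis only, mark each entry $(x,y)$ of $S$ with probability $\kappa P_f(x,y)/(2Q(x,y))$, using independent coins. Given the marked positions, the marked entries are independent with law $P_f$. Their number is binomial with integer mean $\kappa M/2=m$. Such a binomial has median $m$ [13], so with probability at least $1/2$ there are $m$ or more marks.

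On this event, let $S'$ consist of the first $m$ marked entries. The conditional mean of $\min_{\operatorname{conv}\mathcal H_i}\Phi(\cdot,S')$ is $\rho_i$. This minimum never exceeds $4$. If the run does not return $z^*$, then $g\in\operatorname{conv}\mathcal H_i$, and the minimum is at most

$$\|g-\bar\phi\|+\frac1m\sum_{j\text{ marked}}|g(x_j)-\phi(x_j,y_j)| .$$

This expression is nonnegative, and its second term has unconditional mean $E_{P_f}q$. Thus

$$\rho_i/2\le E\|g-\bar\phi\|+E_{P_f}q+4\pi_i .$$

Together with (5), this proves (3).

*Step 4: progress.* Let $\Delta=\operatorname{err}_P(s)-\beta(f)$, and let $\hat\Delta$ be its estimate on the batch. Then $A(\psi_0)=\mathbf 1[\hat\Delta>0]\,\Delta\ge\max\{\Delta,0\}-|\hat\Delta-\Delta|$, and $E|\hat\Delta-\Delta|\le1/(2\sqrt M)$.

Call $p$ *good* if $\Delta\le\eta/2$ and $\rho_i\le\eta$ for all $i$. Our parameters give $k(\xi+6\kappa)+1/(2\sqrt M)\le\eta/4$. So if $p$ is not good,

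$$E\,A(\psi)\ge\eta/4-4\sum_i\pi_i .$$

The number $N$ of one learner's probes equal to $(x,y)$ is binomial with mean $m$, so $E(N/m)^2\le2$. Since $|\psi_i|\le2+4N/m$, each entry of $\psi$ has root mean square at most $9k$. Hence $E|\psi|_2^2\le G$. Projection onto $\mathcal K$ does not increase the distance to $p^*$. So if $p$ is not good, the next state $p'$ satisfies

$$\begin{aligned}E|p'-p^*|_2^2&\le|p-p^*|_2^2-2\gamma E\,A(\psi)+\gamma^2G\\&\le|p-p^*|_2^2-\frac{\eta^2}{16G}+\max_i\pi_i,\end{aligned}\tag{6}$$

where we used $8\gamma k\le1$.

Call a round *successful* if its state is good or it records some $z_i^*$. Let the potential be $1+|p-p^*|_2^2\le3$ until a successful round has been completed, and $0$ afterwards. A good state lowers it by at least $1$. Otherwise some $z_i^*$ is recorded with probability at least $\max_i\pi_i$, which offsets the last term of (6). So every round up to the first success lowers the potential by at least $\eta^2/(16G)$ in expectation.

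It follows that, from any state, $\lceil96G/\eta^2\rceil$ rounds contain a success with probability at least $1/2$. All $R$ rounds fail with probability at most $\delta/2$.

After a success, the record contains either a classifier of error at most $\nu$, or $\operatorname{sgn}f$ with $f\in\mathcal F(m,\eta)$ and error at most $\beta(f)+\eta/2$. At most $R(kJ+1)$ classifiers are recorded. For large $C$, Hoeffding's inequality shows that the unused labels estimate all their errors within $\eta/4$, with probability at least $1-\delta/2$. The final selection then loses at most $\eta/2$. □

Theorem 1 involves neither the sizes nor the VC dimensions of the spaces. It shows that common overfitting is the only obstacle to reaching error near $\nu$. We next show that this obstacle stops every algorithm with bounded weights.

**Theorem 2.** *Consider any setting, any $0<\tau<1$ and any $f\in\mathcal F(l,\tau/8)$. Suppose that $T\ge1$ and*

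$$n\ge64l/\tau,\qquad l\ge1152\,\tau^{-2}\ln\big(60(k+r)T^2\big).$$

*Take any algorithm with bounded weights, $l$ labels and budget $T$. It may know the setting and have unlimited computing power. Then there are a task with noise-free labels and learners of tolerance $\tau$ on which its error is at least $\beta(f)-\tau$ with probability at least $0.9$. The task satisfies the relaxed error bounds $\nu+\tau$ and $a_j+\tau$. If $\nu=0$, every $z_i^*$ equals the target.*

*Proof.* Put $\eta=\tau/8$, and let $\phi_i$ be a profile witnessing that $\mathcal H_i$ overfits $f$. Independently for each $x$, draw the target label $h^*(x)$ with mean $f(x)$. Then draw $z_i^*(x)\in\mathcal Y$ with mean $\phi_i(x,h^*(x))$. If $\nu=0$, this gives $z_i^*=h^*$.

Learner $i$ returns a fixed maximizer of $W\cdot h$ over $\mathcal H_i$, unless $z_i^*$ is better by more than $\tau$, in which case it returns $z_i^*$. This learner has tolerance $\tau$.

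Consider the *reference run*, in which every call is answered by the fixed maximizer over $\mathcal H_i$. It is determined by the labeled examples, the unlabeled draws and the algorithm's coins. Call these data $\mathcal V$. Given $\mathcal V$, the values $z_i^*(x)$ are independent over $x$. Their mean $\mu_i(x)$ is $\phi_i(x,h^*(x))$ at labeled instances and $\bar\phi_i(x)$ elsewhere.

Call an index $j\le l+T$ *repeated* if $x_j=x_{j'}$ for some $j'<j$ with $j'\le l$ or $j'>j-l$. Given the past, this has probability at most $l/n$ for $j\le l$, and at most $2l/n$ for $j>l$.

Redraw the labels of the repeated labeled examples independently according to $f$. This gives a sample $S'\sim P_f^l$. Let $g_i\in\operatorname{conv}\mathcal H_i$ minimize $\Phi(\cdot,S')$ for the profile $\phi_i$, and call the minimum $\Phi_i$. For $j>l$, put $e_{ij}=2$ if $j$ is repeated, and $e_{ij}=|g_i(x_j)-\bar\phi_i(x_j)|$ otherwise.

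Each individual inequality below fails with probability at most $e^{-\eta^2l/18}$.

(a) For each $i$, $\Phi_i\le2\eta$. This is McDiarmid's inequality, since $E\Phi_i\le\eta$ and one example changes $\Phi_i$ by at most $2/l$.

(b) At most $l(l/n+\eta/2)$ indices $j\le l$ are repeated. This is the Azuma–Hoeffding inequality.

(c) For each $i$ and each interval $I$,
$$\sum_{j\in I}e_{ij}\le\max\{l,|I|\}\,(\Phi_i+4l/n+\eta).$$
This is the same inequality given $S'$, since $e_{ij}\in[0,2]$ has conditional mean at most $\|g_i-\bar\phi_i\|+4l/n$.

(d) For each call $W$ of the reference run, say to learner $i$, let $W'$ be (1) with the repeated indices deleted. Then $W'\cdot(z_i^*-\mu_i)\le\eta$. Indeed, an instance occurs at most $\lceil|I|/l\rceil$ times among the remaining indices of $I$, and never if it is labeled. So $|W'(x)|\le3/l$ and $\sum_x|W'(x)|\le3$, which gives $\sum_xW'(x)^2\le9/l$. Now apply Hoeffding's inequality given $\mathcal V$.

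(e) Each $z_i^*$ has error at most $\nu+\tau$, and each $h_j^0$ has error at most $a_j+\tau$. These errors are averages of $n$ independent indicators, and have means at most $\nu$ and $a_j$.

(f) The output of the reference run has error at least $\beta(f)-l/n-\eta\ge\beta(f)-\tau$. Given $\mathcal V$, it errs independently at each instance without a label, with probability at least $(1-|f(x)|)/2$.

There are at most $6(k+r)T^2$ inequalities, so all hold with probability at least $0.9$. Assume that they do, and take a call $W$ to learner $i$ in the reference run. Write

$$W\cdot(z_i^*-g_i)=W'\cdot(z_i^*-\mu_i)+W'\cdot(\mu_i-g_i)+(W-W')\cdot(z_i^*-g_i).$$

The first term is at most $\eta$ by (d). In the other two terms, the pool and the non-repeated labeled examples contribute at most $\Phi_i+2l/n$. The repeated labeled examples contribute at most $2l/n+\eta$ by (b). The interval contributes at most $\Phi_i+4l/n+\eta$ by (c). By (a), the total is at most $7\eta+8l/n\le\tau$. Hence

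$$W\cdot z_i^*\le W\cdot g_i+\tau\le\max_{h\in\mathcal H_i}W\cdot h+\tau .$$

By induction on the calls, the actual run equals the reference run. So with probability at least $0.9$, the random task satisfies (e) and the actual error is at least $\beta(f)-\tau$. Averaging gives a fixed task with the stated properties. □

Let $\mathrm{OPT}$ be the infimum of the errors that an algorithm with bounded weights, $l$ labels and budget $T$ can guarantee with probability $0.9$, over all tasks and all learners of tolerance $\tau$. The algorithm may be tailored to the setting.

**Corollary 1.** *There is a constant $C_1$ such that the following holds. Let $\nu=0$ and $r=0$. If $n,l,T,\tau$ satisfy the conditions of Theorem 2 and $T\ge C_1nl$, then for all $\mathcal H_1,\dots,\mathcal H_k$,*

$$B(l,\tau/8)-\tau\ \le\ \mathrm{OPT}\ \le\ B\big(\lceil\tau l\rceil,C_1\tau^{1/3}\big)+C_1\tau^{1/3}.$$

*Proof.* The lower bound is Theorem 2. For the upper bound, put $\eta=C_1\tau^{1/3}$. The claim is trivial if $\eta\ge1$. Otherwise apply Theorem 1 with $\delta=0.1$ and $m=\lceil\tau l\rceil$. Its conditions hold for large $C_1$, because $1/\eta\le\tau l\le m\le2\tau l$. □

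The bounds can also be read as a count of labels. Let $\mathrm{cap}_i(f)$ be the supremum of the $m$ for which $\mathcal H_i$ overfits $f$ at $(m,\eta)$. Up to the losses in Corollary 1, the number of labels needed for error $\epsilon$ is

$$\sup_{\beta(f)>\epsilon}\ \min_i\ \mathrm{cap}_i(f)\quad\text{for the learners together,}$$

$$\min_i\ \sup_{\beta(f)>\epsilon}\ \mathrm{cap}_i(f)\quad\text{for the best learner alone.}$$

In summary, within our model and up to these losses:

- The benefit of co-training is the gap between a max–min and a min–max. Learners help each other when they overfit *different* noisy labelings.
- The worst-case error levels off at the largest Bayes error of a commonly overfitted labeling.
- This level is reached within $\eta$ in $O(\eta^{-2}\ln(1/\delta))$ rounds, and even $e^{c\tau^2l}$ calls do not get below it.

## 4 Case Study

### 4.1 Large Difference without Improvement

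Two classifiers of error $a$ differ by at most $2a$. Even this largest possible difference can be useless.

**Proposition 1.** *Fix a rational $a\in(0,1/2)$ and $0<\tau<1$. For infinitely many $l$ there is a setting with $k=r=2$, $\nu=0$, $a_1=a_2=a$ and $h_i^0\in\mathcal H_i$, in which $d(h_1^0,h_2^0)=2a$, every member of $\mathcal H_1$ differs from every member of $\mathcal H_2$ by at least $a-\tau$, and $B(l,\tau/8)\ge a$.*

*Proof.* Take $n=l^2$ with $2an$ an integer, and choose $h_1^0,h_2^0$ at difference $2a$. Let $f=(h_1^0+h_2^0)/2$. Then $\beta(f)=\operatorname{err}_{P_f}(h_i^0)=a$. Let $\mathcal H_i$ consist of $h_i^0$ and $4^l$ independent random classifiers, each with independent values of mean $f$. Every pair from $\mathcal H_1\times\mathcal H_2$ has expected difference at least $a$. Hoeffding's inequality and a union bound give the claimed separation with probability $1-o(1)$.

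Given $S\sim P_f^l$, each random classifier matches the first label of every sampled instance with probability at least $2^{-l}$. So at least $2^{l-1}$ of them match, with probability $1-o(1)$. Their average has expected distance at most $2^{-(l-1)/2}$ from $f$ at each unsampled instance. Sampled instances have mass at most $l/n$, and the expected fraction of repeated examples is at most $l/n$. Thus $E\rho_{\mathcal H_i}=o(1)$. By Markov's inequality, both spaces overfit $f$ at $(l,\tau/8)$ with probability $1-o(1)$. □

By Theorem 2, the error can stay at $a-\tau$ or more, although the initial errors are at most $a+\tau$. This does not contradict the formal bound of [16], which involves a retrained classifier. It shows that the initial difference alone gives no guarantee.

### 4.2 An Unbounded Gain without Two Views

Let $n$ be a multiple of $8$, and arrange $\mathcal X$ in a $2\times2$ grid of equal blocks. Let $\mathcal H_1$ contain the classifiers that are $+1$ on one row and have equal means on the two blocks of the other row. Define $\mathcal H_2$ in the same way using columns. Take $\nu=0$ and $r=0$.

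**Proposition 2.** *Let $0<\eta<1$. For either learner alone, $B(m,\eta)\ge1/4$ whenever $m\le\eta n/8$. For the two together, $B(m,\eta)\le3\eta/2+2/\sqrt m$ for all $m$.*

*Proof.* Let $f$ be $1$ on the first row and $0$ on the second, so $\beta(f)=1/4$. Given $S$, average all classifiers that are $+1$ on the first row, are balanced on each remaining block, and match the first label of every sampled instance. The average lies in $\operatorname{conv}\mathcal H_1$ and is within $2m/n$ of $f$. Repeated examples cost at most $2m/n$ in expectation. So $\rho_{\mathcal H_1}\le4m/n\le\eta$. The case of $\mathcal H_2$ is symmetric.

Now suppose that both spaces overfit some $f$. Let $b_1,b_2$ be the probabilities under $P_f$ of a negative example in each row. Every member of $\operatorname{conv}\mathcal H_2$ has equal row means, and $f$ is within $\eta$ of one of them. Hence $|b_1-b_2|\le\eta/2$.

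Every member of $\mathcal H_1$ misclassifies all negative examples in some row. So for every mixture, the sample term of $\Phi$ is at least twice the smaller of the two empirical frequencies. Taking expectations gives $\min\{b_1,b_2\}\le\eta/2+1/\sqrt m$. Finally, $\beta(f)\le b_1+b_2$. □

Fix $\epsilon$ and a small enough tolerance. The pair reaches error $\epsilon$ with $O(\epsilon^{-5})$ labels, whatever $n$ is. Under the conditions of Theorem 2, each learner alone still has worst-case error near $1/4$ with $\Omega(n)$ labels. Both spaces shatter a whole block, so the dimension of [12] does not detect this gain.

Agreement between mixtures does not detect it either. Let the target be $+1$ and $l\le n/4$. Choose a set $Z$ that contains the labeled instances and has $l$ instances in each block. Consider the classifier that is $+1$ exactly on $Z$ and one row. Averaging over the two rows gives the indicator of $Z$, and so does the same construction with columns. The two mixtures fit every label and agree everywhere, yet outside $Z$ they guess at random.

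### 4.3 Two Views

For a particular target, (2) can be much stronger than the worst-case bound $B$. As a check, we recover a guarantee of the classical kind [2, 4].

Let $\mathcal H_v$ consist of functions of view $v$, and let both spaces contain a balanced target $h^*$. Suppose that all functions $g_1,g_2$ of the respective views satisfy

$$E(g_1-g_2)^2\ge\lambda\,E\big(g_1-E[g_1\mid h^*]\big)^2 .$$

Conditional independence gives $\lambda=1$. Take $\nu=0$. As initial classifiers, use the two constants with bound $1/2$ and a weak classifier $h^0$ with bound $(1-\theta)/2$.

Any $f\in\mathcal F(m,\eta)$ is within $\eta$ of a function of each view, and these two functions satisfy $E(g_1-g_2)^2\le4\eta$. So $f$ is within $\zeta=2\eta+2\sqrt{\eta/\lambda}$ of $E[f\mid h^*]$. The bounds on the constants force $Ef=0$, so $E[f\mid h^*]=\alpha h^*$ for some $\alpha$. If $\zeta<\theta$, then $\langle f,h^0\rangle\ge\theta$ gives $\alpha\ge\theta-\zeta$. Hence $\operatorname{sgn}f$ has error at most $\zeta/(\theta-\zeta)$. Theorem 1 thus reaches any desired error with a number of labels independent of the hypothesis spaces.

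### 4.4 Why the Tolerance and the Weight Bound Appear

One might hope for an efficient algorithm that stays nearly optimal when the learners are almost exact or the weights are unrestricted. A standard assumption rules this out.

**Proposition 3.** *Suppose that one-way permutations exist. Then there are $c>0$ and a family of settings with $k=2$ and $\nu=r=0$ such that:*

1. *In each setting, a tailored algorithm with bounded weights finds the target of every task at tolerance $1/n$, using $O(n^2)$ calls and no labels. With unrestricted weights, tolerance $1$ suffices.*
2. *No polynomial-time algorithm with at most $n^c$ labels achieves error $0.1$ with probability $0.9$ throughout the family, even with exact learners and unrestricted weights.*

*Proof.* The assumption gives polynomial-time maps $F,\Gamma$ from $N$ bits to $N$ bits with the following properties [11, Sections 2.5 and 3.4]. The map $F$ is a permutation. For independent uniform $s,u$, the pair $(F(s),\Gamma(s))$ is computationally indistinguishable from $(F(s),u)$.

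Take a circuit for $(F,\Gamma)$ with fan-in at most two and a separate gate for each output. Create one instance for every pin of every gate. Attach a block of instances to each output wire of $\Gamma$. The blocks have equal polynomial size, large enough that the pins have total mass at most $N^{-2}$.

Given $v=F(s)$, let $\mathcal H_1$ contain the labelings in which every gate obeys its truth table and the output gates of $F$ produce $v$. Let $\mathcal H_2$ contain the labelings that are constant on each wire, including its block. Exact training is easy, gate by gate or wire by wire. The only common member $h^*$ is the computation on $s$.

A target outside $\mathcal H_i$ shows a forbidden pattern on at most three instances. With weights $1/n$ on that pattern, it beats every member of $\mathcal H_i$ by at least $2/n$, so the learner must return it. With unit weights the margin is $2$. The tailored algorithm tries all $O(n^2)$ patterns, and outputs $h^*$ if none is matched. This proves the first claim.

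Choose $c$ so that $n^c\le N/2$ for large $N$, and suppose the second claim fails. Given $(v,u)$, simulate the learners from $v$ and label the blocks by $u$. With probability $1-o(1)$, no labeled example is a pin. If $u=\Gamma(s)$, the error on the blocks is below $0.2$ with probability at least $0.9-o(1)$. If $u$ is uniform, at least half the blocks are unseen, so this error exceeds $0.2$ with probability $1-o(1)$. This distinguishes the two distributions, a contradiction. □

Taking $\tau=1/n$ shows that an efficient general algorithm must lose a factor of at least $\tau^{-c}$ in labels. Without a bound on the weights, no factor depending on $\tau$ alone is possible.

## 5 Conclusion

We have given upper and lower bounds on the error of co-training, in terms of one quantity, for arbitrary hypothesis spaces with approximate learners and bounded weights. They support the view of Wang and Zhou that two views are not essential, and they identify the difference that matters: the learners should overfit different noisy labelings. Random labels mixed into the training sets let a black-box algorithm exploit this difference.

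Our errors are measured on the pool, and our lower bound is a worst case over one added hypothesis per learner. We do not know the best exponents of $\tau$ in Corollary 1. It also remains open how to describe what efficient algorithms gain by hand-picking instances.
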